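# Completeness of Reduction for Finite First-Order Contexts in the Free-Variable Framework for Hilbert's epsilon

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wirth's free-variable framework for Hilbert's $\varepsilon$ rests on a soundness theorem: its rules and instantiations preserve solutions. We turn this theorem into exact characterizations, for first-order logic with equality and finite variable- and choice-conditions. The rules preserve a wider class of solutions, the *no-signalling teams*. Together with lemma application, they derive exactly the reductions that preserve these teams in all structures. For the original solutions, they are complete for reduction under a given variable-condition if and only if no two atoms *cross*, as they do in Henkin quantification. One further rule, *cloning*, gives completeness for reduction under every finite variable-condition. It only renames symbols and needs no raising. Cloning a set of atoms suffices for all problems under a given variable-condition if and only if this set contains every crossing atom. If there are crossing atoms, the number of copies yields a strict hierarchy.

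# 1 Overview

## 1.1 Localizing the Problem

The framework of [Wirth, 2024] replaces quantifiers and $\varepsilon$-terms with existential *variables* and universal *free atoms*. A variable-condition says which atoms a variable must not read. A choice-condition says what a variable has to choose. In this way Henkin quantification is expressed without raising, i.e. without giving the variables additional arguments.

The central notion is *reduction*: a goal $G_0$ reduces to a goal $G_1$ if every solution of $G_1$ solves $G_0$. The main results, Theorems 8.3 and 8.5 of that paper, show that the inference rules and the instantiations are sound for reduction. Completeness is deliberately left aside there (§ 3.7).

For *validity*, no complete calculus can exist once Henkin quantification is available; this goes back to Ehrenfeucht, cf. [Henkin, 1961]. For *reduction* there is no such obstacle, because raising translates it into first-order consequence. So we may ask which reductions the rules derive, and what must be added to obtain the others without raising.

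## 1.2 New in This Paper compared to [Wirth, 2024]

We answer both questions for first-order logic with equality. In items 2–4, variable- and choice-conditions are finite, and completeness refers to reduction in all structures.

1. **More solutions are preserved.** Theorems 8.3 and 8.5 hold for no-signalling teams, in which a variable need not be a function of the atoms (Theorem 6.1). Every original solution gives such a team.
2. **The converse holds.** A reduction is derivable with the rules and lemma application if and only if it preserves all teams (Theorem 6.5).
3. **One more rule gives completeness for the original solutions.** Under a given variable-condition, cloning a set $F$ of atoms at the start of a derivation is complete if and only if $F$ contains all crossing atoms (Theorem 6.9). The case $F=\emptyset$ says exactly when the original rules are complete.
4. **The number of copies cannot be bounded** if two atoms cross. From a goal that has solutions only in infinite structures, $n$ copies derive "there are more than $k$ objects" if and only if $k\le 2n$ (Theorem 6.10). The original rules cannot even derive that there are four objects.

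The closest earlier completeness theorems concern the first-order consequences of Henkin sentences and of dependence logic, cf. [Barwise, 1976], [Kontinen & Väänänen, 2013]. They do not determine the strength of the present rules, nor which atoms have to be copied.

## 1.3 Organization

We recall the framework in § 2, define cloning in § 3, and discuss the guiding example in § 4. Teams are introduced in § 5. Our theorems on reduction are stated in § 6 and discussed in § 7. The literature and the ideas we take from it are reviewed in § A. Apart from one high-level proof, the proofs follow the references.

# 2 Introduction to the Framework and Its Reductive Inference Rules

## 2.1 Basic Notions and Notation

We work in ZFC. Let $\Sigma$ be a countable one-sorted first-order signature with equality. Let $\mathbb A$ be a countably infinite set of free atoms, simply called *atoms*. Let $\mathbb V$ contain countably infinitely many *variables* of each arity $l\ge0$. A *symbol* is an element of $\mathbb V\cup\mathbb A$. Symbols are never bound; quantifiers use a separate supply of bound atoms $x,z,\dots$. Thus a formula is a first-order sentence of the signature $\Sigma\cup\mathbb V\cup\mathbb A$.

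A *sequent* is a finite non-empty list of formulas, read as their disjunction. A *goal* is a set of sequents. It is *over* $Y$ if all its symbols belong to $Y$.

A *valuation* of a set of symbols in a $\Sigma$-structure $\mathcal S$ assigns objects to the atoms and $l$-ary functions to the $l$-ary variables. A *state* is a valuation of all symbols. A goal is *$T$-valid*, for a set $T$ of valuations, if all its sequents are true under every member of $T$. We write $\delta|Y$ and $T|Y$ for restrictions to $Y$. The transitive and the reflexive transitive closure of $P$ are $P^+$ and $P^*$.

## 2.2 Contexts, Solutions, and Reduction

**Definition 2.1 (Context)**
A *variable-condition* is a pair $(P,N)$ with $P\subseteq(\mathbb V\cup\mathbb A)\times\mathbb V$ and $N\subseteq\mathbb V\times\mathbb A$. It is *consistent* if $P$ is well-founded and $a\,P^+\,v\,N\,a$ never holds.

A *context* $K=(C,(P,N))$ consists of a consistent variable-condition and a *choice-condition* $C$. This is a partial function on $\mathbb V$ with values $C(y)=\lambda\bar x.\,\varepsilon z.\,B$, where $\bar x$ matches the arity of $y$, and $s\,P^+y$ for every symbol $s$ of $B$. We set
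$$Q_C(y)\ :=\ \forall\bar x.\,\big(\exists z.\,B\ \Rightarrow\ B\{z\mapsto y(\bar x)\}\big),$$
and write $Q_C$ for the set of all these formulas. A context is *finite* if $C,P,N$ are. It is *extended* by every context whose components include its own.

**Definition 2.2 (Blindness)**
A variable $v$ is *blind* to an atom $a$ if $v\,P^*\,w\,N\,a$ for some $w$. An atom is blind to all other atoms. $\mathrm{Bl}_K(a)$, or $\mathrm{Bl}(a)$, is the set of symbols blind to $a$.

Consistency immediately gives:

**Corollary 2.3** *$\mathrm{Bl}(a)$ does not contain $a$ and is closed under $P$-predecessors.*

**Definition 2.4 (Solution, Reduction)**
A *solution* of $K$ in $\mathcal S$ is a map $\pi$ that extends each valuation $\tau$ of $\mathbb A$ to a state $\pi[\tau]$ satisfying $Q_C$, such that $\pi[\tau](v)$ depends only on the $\tau$-values of the atoms to which $v$ is not blind. Let $T_\pi$ be the set of all states $\pi[\tau]$.

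$G_0$ *$K$-reduces* to $G_1$ in $\mathcal S$ if, for every solution $\pi$ of $K$ in $\mathcal S$, the $T_\pi$-validity of $G_1$ implies that of $G_0$.

These are the compatible raising-valuations and the reduction of [Wirth, 2024, Definitions 7.4 and 8.1]. Indeed, the consistency of $(P\cup S_\pi,N)$ required there says exactly that no variable reads an atom to which it is blind.

## 2.3 Rules and Derivations

The rules of [Wirth, 2024, §§ 3 and 8.2.1] replace an old sequent with new ones. We omit the duals of the quantifier rules.

- **Tautologies.** A sequent listing $t=t$, or both $A$ and $\neg A$, is closed.
- **$\alpha$- and $\beta$-rules.** These are the usual propositional decompositions, and the rewriting of $s$ to $t$ in the presence of $s\ne t$ or $t\neq s$.
- **$\gamma$-rule.** Add $A\{x\mapsto t\}$ to a sequent listing $\exists x.A$.
- **$\delta^-$-rule.** Replace $\forall x.A$ with $A\{x\mapsto a\}$ for a fresh atom $a$. Add $(v,a)$ to $N$ for every variable $v$ of the sequent.
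- **$\delta^+$-rule.** Replace $\forall x.A$ with $A\{x\mapsto y\}$ for a fresh variable $y$. Set $C(y):=\varepsilon x.\neg A$, and add $(s,y)$ to $P$ for every symbol $s$ of $A$.
- **Lemma application.** Let $A_0,\dots,A_l$ be a lemma. Let $\nu$ be a substitution on atoms with $v\,N\,a$ for all variables $v$ of the lemma and all $a\in\mathrm{dom}(\nu)$. Replace $\Pi$ with the sequents $\Pi,\neg A_i\nu,A_{i-1}\nu,\dots,A_0\nu$ for $0\le i\le l$.

**Definition 2.5 (Problem, Derivation)**
A *problem* $(K,G_0,G_1)$ consists of a finite context, a finite goal $G_0$, and a goal $G_1$, such that the set $X$ of all symbols occurring in them is finite.

A *derivation of $G_0$ from $G_1$ in $K$* builds finitely many closed proof trees, one after the other, whose roots include the sequents of $G_0$. The available lemmas are the sequents of $G_1$, the current formulas $Q_C(y)$, and the roots of completed trees. The context starts as $K$ and may be extended at any time. The final context $K'=(C',(P',N'))$ must be *harmless over $X$*:
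$$\mathrm{dom}(C')\cap X=\mathrm{dom}(C),\qquad \mathrm{Bl}_{K'}(a)\cap X=\mathrm{Bl}_K(a)\cap X\quad\text{for all atoms }a\in X.$$

Harmlessness only forbids changing the problem. It is preserved by $\delta$-steps, and it admits new choice-conditions on fresh variables. Note that $G_1$ may include an infinite first-order theory.

# 3 Formal Presentation of Our Syntax

**Definition 3.1 (Crossing)**
Atoms $a,b$ *cross* if there are a variable $u$ blind to $b$ but not to $a$, and a variable $v$ blind to $a$ but not to $b$. An atom is *crossing* if it crosses some atom.

This depends only on $(P,N)$, and all crossing atoms occur in $N$.

Cloning copies some atoms, together with the variables that may read them. Fix a problem with symbol set $X$ and a set $F$ of atoms. Atoms outside $X$ are ignored, so we assume $F\subseteq X$. For $s\in X$, let
$$F(s):=\{a\in F\mid s\notin\mathrm{Bl}_K(a)\}.$$
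An *index* is a function $j:F\to\mathbf N$. For each $s\in X$ we choose *copies* $s_j$ of the same kind and arity as $s$, such that $s_j=s_k$ if and only if $j$ and $k$ agree on $F(s)$. If $j$ vanishes on $F(s)$, then $s_j$ is $s$. All other copies are fresh, and different symbols have different copies. Let $\theta_j$ be the renaming $s\mapsto s_j$.

**Definition 3.2 (Cloning)**
For $1\le n\le\omega$, let $j,k$ range over the indices with values below $n$. Set $X^n:=\bigcup_jX\theta_j$ and $G_1^n:=\bigcup_jG_1\theta_j$. Let $K^n$ have the components
$$C^n(y_j):=C(y)\theta_j,\qquad P^n:=\{(s_j,v_j)\mid s\,P\,v\},$$
$$N^n:=\{(v_j,a_k)\mid v\in\mathrm{Bl}_K(a)\text{ or }a_j\ne a_k\},$$
where $v$ ranges over the variables and $a$ over the atoms of $X$. The *$n$-fold cloning of $F$* replaces $(K,G_0,G_1)$ with $(K^n,G_0,G_1^n)$.

As a rule, cloning is used only for finite $n$. It changes no arity and adds no equations between the copies.

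**Lemma 3.3 (Cloned Context)**
*$K^n$ is a context. For $s\in X$, atoms $a\in X$, and indices $j,k$ with values below $n$,*
$$s_j\in\mathrm{Bl}_{K^n}(a_k)\quad\text{iff}\quad s\in\mathrm{Bl}_K(a)\ \text{ or }\ a_j\ne a_k.\tag{$*$}$$

In particular, for $F=\emptyset$ or $n=1$, cloning changes neither the goals, nor the choice-condition, nor blindness.

# 4 Example: Henkin Quantification

Let $C=P=\emptyset$ and $N=\{(u,b),(v,a)\}$, so that $a$ and $b$ cross. For a constant $\mathsf c$, Ehrenfeucht's sentence becomes the goal
$$G_\infty:=\{\ (a=b\Leftrightarrow u=v),\quad (u\ne\mathsf c),\quad(v\ne\mathsf c)\ \}.$$
Suppose a solution makes it valid, and fix all atoms but $a,b$. Then $u=f(a)$ and $v=g(b)$, where $f=g$ is an injection that misses $\mathsf c$. So the structure is infinite. Hence the sentence $L_k$, "there are more than $k$ objects", reduces to $G_\infty$ in all structures, for every $k\ge1$.

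Now take a structure with three objects, and the set of *all* states satisfying $G_\infty$. If we change $a$, we can return into this set by changing only $u$: take the value of $v$ if $a=b$, and otherwise the remaining object different from $\mathsf c$. The same holds for $b$ and $v$. So $v$ never has to react to $a$, nor $u$ to $b$, although no functions $f,g$ exist. We will see that the rules cannot tell this set from a solution. Therefore they cannot derive $L_3$.

# 5 Formal Presentation of Our Semantics

**Definition 5.1 (No-Signalling Team)**
A *$K$-team* in $\mathcal S$ is a non-empty set $T$ of states such that:

- **(T1)** $Q_C$ is $T$-valid.
- **(T2)** For all $\delta\in T$, atoms $a$, and objects $e$, there is a $\delta'\in T$ with $\delta'(a)=e$ that agrees with $\delta$ on $\mathrm{Bl}_K(a)$.

We call the step from $\delta$ to $\delta'$ a *move of $a$ to $e$*. A goal is *$K$-team-valid* in $\mathcal S$ if it is $T$-valid for some $K$-team $T$. $G_0$ *$K$-team-reduces* to $G_1$ in $\mathcal S$ if, for every $K$-team $T$, the $T$-validity of $G_1$ implies that of $G_0$.

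**Corollary 5.2** *For every solution $\pi$ of $K$, the set $T_\pi$ is a $K$-team. Thus team-reduction implies reduction.*

The following is the counterpart of Theorem 7.5 of [Wirth, 2024]. For $Y=\emptyset$ it shows that teams always exist.

**Lemma 5.3 (Existence of Teams)**
*Let $K$ be a context, $Y$ a set of symbols, and $T_0$ a non-empty set of valuations of $Y$. Assume:*

1. *For $y\in\mathrm{dom}(C)\cap Y$, the formula $Q_C(y)$ is over $Y$ and is $T_0$-valid.*
2. *$T_0$ satisfies (T2) for the atoms $a\in Y$, with $\mathrm{Bl}(a)\cap Y$ in place of $\mathrm{Bl}(a)$.*

*Then there is a $K$-team $T$ with $T|Y=T_0$.*

# 6 Reduction

## 6.1 Preservation of Teams

**Theorem 6.1 (Soundness for Teams)**
*Let $K=(C,(P,N))$ be any context. The following hold in every structure.*

1. **(Rules)** *If an $\alpha$-, $\beta$-, $\gamma$-, or $\delta$-step leads to the context $K'$, then the old sequent and the set of new sequents $K'$-team-reduce to each other. In a lemma application, the old sequent $K$-team-reduces to the new sequents together with the lemma.*
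2. **(Monotonicity)** *If $K'$ extends $K$, then every $K'$-team is a $K$-team.*
3. **(Instantiation of Variables)** *Let $\sigma$ be a substitution on variables. Set*
$$P':=P\cup\{(s,v)\mid v\in\mathrm{dom}(\sigma),\ s\text{ occurs in }\sigma(v)\},$$
*and $C'(y):=C(y)\sigma$ for $y\in\mathrm{dom}(C)\setminus\mathrm{dom}(\sigma)$. Assume that $(P',N)$ is consistent, so that $K':=(C',(P',N))$ is a context. Let $V\subseteq\mathbb V$ contain the variables of $G_0,G_1$. Set*
$$M:=\mathrm{dom}(\sigma)\cap\mathrm{dom}(C),\qquad O:=\{y\in M\mid y\,P^*v\text{ for some }v\in V\},$$
*and $H:=\{Q_C(y)\sigma\mid y\in O\}$.*
   - *(a) If $G_0\sigma\cup H$ is $K'$-team-valid, then $G_0$ is $K$-team-valid.*
   - *(b) If $G_0$ $K$-team-reduces to $G_1$, then $G_0\sigma$ $K'$-team-reduces to $G_1\sigma\cup H$.*
4. **(Instantiation of Atoms)** *Let $\nu$ be a substitution on atoms. If all variables of $G$ are blind to all atoms of $\mathrm{dom}(\nu)$, then $G\nu$ $K$-team-reduces to $G$.*

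## 6.2 Completeness for Teams

**Definition 6.2 (Closure)**
Let $Y$ contain the symbols of $K$ and $G$. Then $\mathrm{Th}(K,G,Y)$ is the least set of formulas over $Y$ that contains $Q_C$ and the sequents of $G$ (as disjunctions), is closed under first-order consequence, and satisfies:

**(Gen)** If it contains $A$, and all variables of $A$ are blind to the atom $a\in Y$, then it contains $\forall x.\,A\{a\mapsto x\}$ for a new $x$.

**Lemma 6.3 (The Closure Is Derivable)**
*Let $(K,G_0,G_1)$ be a problem and $Y$ a finite set containing its symbols. If $G_0\subseteq\mathrm{Th}(K,G_1,Y)$, then $G_0$ is derivable from $G_1$ in $K$, even without $\delta^-$-steps.*

**Lemma 6.4 (Canonical Team)**
*Let $K$ be any context, and let $Y$ contain the symbols of $K$, $G$, and a sequent $\Gamma$. If $\Gamma\notin\mathrm{Th}(K,G,Y)$, then there is a $K$-team $T$ in some structure such that $G$ is $T$-valid and $\Gamma$ is not.*

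**Theorem 6.5 (Completeness for Teams)**
*For every problem, $G_0$ is derivable from $G_1$ in $K$ if and only if $G_0$ $K$-team-reduces to $G_1$ in all structures.*

For variables of arity $0$, the class of teams cannot be enlarged either.

**Proposition 6.6 (Maximality)**
*Let $X$ be a finite set of symbols that contains those of $K$ and no variable of positive arity. For a non-empty set $T_0$ of valuations of $X$ in $\mathcal S$, the following are equivalent:*

- *(a) $T_0=T|X$ for some $K$-team $T$.*
- *(b) In every expansion of $\mathcal S$ by one predicate, every goal over $X$ that is derivable in $K$ from a $T_0$-valid goal over $X$ is $T_0$-valid.*

## 6.3 Completeness for Solutions

In the next two lemmas, a problem $(K,G_0,G_1)$ and a set $F$ are fixed as in § 3.

**Lemma 6.7 (Soundness of Cloning)**
*If $G_0$ $K^n$-reduces to $G_1^n$ in $\mathcal S$, then $G_0$ $K$-reduces to $G_1$ in $\mathcal S$.*

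**Lemma 6.8 (From Teams to Solutions)**
*Let $F$ contain all crossing atoms. Let $T$ be a $K^\omega$-team in $\mathcal S$ such that $G_1^\omega$ is $T$-valid and $G_0$ is not. Then there are an elementary substructure $\mathcal S'$ of $\mathcal S$ and a solution $\pi$ of $K$ in $\mathcal S'$ such that $G_1$ is $T_\pi$-valid and $G_0$ is not. If $F=\emptyset$, we can take $\mathcal S'=\mathcal S$.*

Thus, for problems without crossing atoms, reduction and team-reduction coincide in each single structure.

**Theorem 6.9 (Completeness for Solutions)**
*For a finite consistent variable-condition $(P,N)$ and a set $F$ of atoms, the following are equivalent:*

- *(a) $F$ contains all crossing atoms.*
- *(b) For every problem $(K,G_0,G_1)$ with this variable-condition, over any countable signature: $G_0$ $K$-reduces to $G_1$ in all structures if and only if $G_0$ is derivable from $G_1^n$ in $K^n$ for some finite $n$.*

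*In particular, the rules of § 2.3 alone are complete for reduction under $(P,N)$ if and only if no two atoms cross.*

**High-Level Proof of Theorem 6.9**

*(a) implies (b).* Derivability implies reduction by Theorem 6.5, Corollary 5.2, and Lemma 6.7.

Suppose that there is no derivation for any finite $n$. Set $\mathrm{Th}_n:=\mathrm{Th}(K^n,G_1^n,X^n)$. By $(*)$, blindness between given copies does not depend on $n$. So the sets $\mathrm{Th}_n$ increase. Their union over finite $n$ contains the generators of $\mathrm{Th}_\omega$ and is closed under (Gen) and, by compactness, under consequence. Hence it contains $\mathrm{Th}_\omega$.

As $G_0$ is finite, Lemma 6.3 gives a $\Gamma\in G_0$ outside this union. Lemma 6.4 then provides the team required in Lemma 6.8, and that lemma refutes the reduction.

*(b) implies (a).* Let $a,b,u,v$ be as in Definition 3.1, with $b\notin F$. Take $C=\emptyset$, constants $0,1$, a binary function symbol $\mathsf p$, and
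$$G_1:=\{\ (u=0,\ u=1),\quad(u\ne b,\ v\ne\mathsf p(b,a))\ \},$$
$$G_0:=\{\ \neg\forall x_0.\forall x_1.\exists z.\,(\mathsf p(0,z)=x_0\wedge\mathsf p(1,z)=x_1)\ \}.$$
If $u$ or $v$ has positive arity, apply it to a constant in every place, and use constant functions whenever a value is assigned below.

*Claim 1: $G_0$ reduces to $G_1$ in all structures.*
Suppose a solution makes $G_1$ valid while $G_0$ is false. Fix all atoms but $a,b$, so that $u=f(a)$ and $v=g(b)$. Choose an object $d$ with $\mathsf p(0,d)=g(0)$ and $\mathsf p(1,d)=g(1)$. By the first sequent, $f(d)\in\{0,1\}$. So the second sequent is false for $a=d$ and $b=f(d)$, a contradiction. Q.e.d. (Claim 1)

*Claim 2: For finite $n$, $G_0$ is not derivable from $G_1^n$.*
On $\mathbf N$, let $\mathsf p(0,\cdot)$ and $\mathsf p(1,\cdot)$ be the projections of a pairing function. Then $G_0$ is false. By Theorem 6.5, it suffices to show that the set of all states satisfying $G_1^n$ is a $K^n$-team. It is non-empty: let $b$ be $1$ and all $u_j$ be $0$.

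To move a copy $a_k$, give all $u_j$ with $a_j=a_k$ a value in $\{0,1\}$ different from that of $b$. By $(*)$, these are exactly the copies of $u$ not blind to $a_k$. The goals $G_1\theta_j$ with $a_j=a_k$ become true, and the others are unaffected.

The atom $b$ is its own only copy, and no $v_j$ is blind to it. To move $b$ to $e$, give all $v_j$ a value different from the finitely many values of $\mathsf p(e,a_k)$. Moves of other atoms need no further change. Q.e.d. (Claim 2)

**Q.e.d. (Theorem 6.9)**

## 6.4 The Number of Copies

**Theorem 6.10 (Strict Hierarchy)**
*Let $K=(\emptyset,(P,N))$ be a finite context, let $a,b,u,v$ be as in Definition 3.1, and let $a,b\in F$. Let $G_\infty$ and $L_k$ be as in § 4, with the convention on arities just used. Then every $L_k$ $K$-reduces to $G_\infty$ in all structures. For finite $n$, however, $L_k$ is derivable from $G_\infty^n$ in $K^n$ if and only if $k\le2n$.*

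# 7 Summary and Discussion

An edge $(v,a)$ of $N$ can be read in two ways. According to the original semantics, $v$ is a function that does not read $a$. The rules use only that $a$ can be changed without changing $v$. For finite first-order contexts, the two readings give the same reductions exactly when no atoms cross. Otherwise cloning closes the gap.

It is essential that *both* atoms of a crossing pair are cloned. This differs from the Boolean case, where expanding one of the two atoms of § 4 already yields a linear prefix. In the counterexample of Theorem 6.9, the refuting value of $a$ depends on two values of $v$ at once. No finite number of copies of $a$ makes up for the missing second copy of $b$.

Our completeness theorems concern reduction, not validity. They do not cover higher-order logic or *descente infinie*. Our derivations use quantified lemmas, and we claim no cut-free version. The lower bounds refer to cloning as in Definition 3.2, applied once at the start, which is all that completeness needs.

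# A Related Results in the Literature

**Henkin quantifiers and dependence logic.** The distinction between essentially linear and branching prefixes goes back to [Walkoe, 1970]. First-order approximations of Henkin sentences are due to [Barwise, 1976]. They are used in [Kontinen & Väänänen, 2013] to axiomatize the first-order consequences of dependence logic. See also [Kontinen & Yang, 2019] for open formulas, [Yang, 2019] for inclusion logic, and [Galliani, 2013] for general models. Building functions by answering queries in a countable structure, as in Lemma 6.8, comes from this line of work. Our construction uses a tree of states, so that the non-crossing atoms need no copies.

**Teams and no-signalling.** Sets of valuations serve as a semantics for dependent free symbols in [Fine, 1985], and for imperfect information in [Hodges, 1997]. Condition (T2) adapts relational no-signalling, cf. [Abramsky, 2013], [Abramsky &al., 2021]. The team of § 4 is a relative of the box of [Popescu & Rohrlich, 1994]. A logic of local inference with a completeness theorem for locally consistent models is given in [Kishida, 2016]; it is the closest precedent of Theorem 6.5 that we know. The idea that sharing among copies enforces classical behavior is found, for probabilistic correlations, in [Masanes &al., 2006].

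**The Boolean case.** Q-resolution is incomplete for Boolean formulas with Henkin quantifiers [Balabanov &al., 2014], whereas expansion is complete, cf. [Beyersdorff &al., 2016]. Expansion up to a linear prefix is used in [Gitina &al., 2015]. Cloning is an analogue of expansion in which fresh atoms take the place of the two truth values.

# Proofs

**Proof of Lemma 3.3**

By Corollary 2.3, $s\,P^+y$ implies $F(s)\subseteq F(y)$. So $C(y)\theta_j$ is determined by $y_j$, and $C^n$ is well-defined. Its symbols satisfy $s_j\,(P^n)^+y_j$. The map $s_j\mapsto s$ sends $P^n$-edges to $P$-edges, so $P^n$ is well-founded.

Fix $a_k$, and let $Z$ be the set of those $s_j$ that satisfy the right-hand side of $(*)$. This condition depends only on the copy $s_j$: if $s\notin\mathrm{Bl}_K(a)$, then $a\notin F$ or $a\in F(s)$, and in both cases $s_j$ determines $a_j$.

By Corollary 2.3, $Z$ is closed under $P^n$-predecessors. Its atoms are those of $X^n$ other than $a_k$. Its variables are the $N^n$-predecessors of $a_k$. This gives both consistency and $(*)$. **Q.e.d. (Lemma 3.3)**

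**Proof of Lemma 5.3**

Any state can be *repaired* on a set $W\subseteq\mathrm{dom}(C)$: we can change it only on $W$ so that $Q_C(y)$ becomes true for all $y\in W$. Indeed, proceed by recursion on $P^+$. When $y$ is reached, the symbols of $C(y)$ have their final values, and we let $y$ choose a witness wherever there is one.

Let $T$ be the set of all states $\delta$ that satisfy $Q_C$ and have $\delta|Y\in T_0$. Extend a member of $T_0$ arbitrarily and repair it on $\mathrm{dom}(C)\setminus Y$. By assumption 1, the result is in $T$. Thus $T|Y=T_0$.

For (T2), let $\delta\in T$, $a$, and $e$ be given. If $a\in Y$, replace $\delta|Y$ according to assumption 2. Otherwise just set $a$ to $e$. Then repair on $\mathrm{dom}(C)\setminus(Y\cup\mathrm{Bl}(a))$. The result $\delta'$ has $\delta'(a)=e$ and $\delta'|Y\in T_0$, and agrees with $\delta$ on $\mathrm{Bl}(a)$.

It remains to check $Q_C(y)$ for the unrepaired $y$. For $y\in Y$, use assumption 1. For $y\in\mathrm{Bl}(a)$, all symbols of $Q_C(y)$ lie in $\mathrm{Bl}(a)$ by Corollary 2.3, so they are unchanged. **Q.e.d. (Lemma 5.3)**

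**Proof of Theorem 6.1**

*(2):* Both $Q_C$ and the sets $\mathrm{Bl}(a)$ grow under extension.

*(4):* Let $G$ be $T$-valid, $\Gamma\in G$, and $\delta\in T$. Move the finitely many atoms $a\in\mathrm{dom}(\nu)$ of $\Gamma$, one after the other, to the values that the terms $\nu(a)$ have under $\delta$. No move changes another symbol of $\Gamma$. As $\Gamma$ is true in the resulting state, $\Gamma\nu$ is true in $\delta$.

*(1):* For $\alpha$-, $\beta$-, and $\gamma$-steps, the two sides are equivalent in every state. For a $\delta^+$-step, they are equivalent in every state satisfying the new formula $Q_{C'}(y)$.

For a $\delta^-$-step, the old sequent implies the new one in every state. Conversely, let the old sequent be false in $\delta\in T$, and let $e$ be a counterexample to $\forall x.A$. All symbols of the old sequent are blind to the fresh atom $a$. So a move of $a$ to $e$ falsifies the new sequent. The dual rules are treated alike.

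In a lemma application, suppose that $\Pi$ is false and all new sequents are true in some $\delta\in T$. By induction on $i$, all $A_i\nu$ are false in $\delta$. By (4), the lemma is not $T$-valid.

*(3):* Let $T'$ be a $K'$-team for which $H$ is valid. Both (a) and (b) follow if we find a $K$-team $T$ such that, for $i=0,1$, the goal $G_i$ is $T$-valid if and only if $G_i\sigma$ is $T'$-valid.

Let $O'$ be the set of those $y\in\mathrm{dom}(C)$ with $w\,P^*y$ for some $w\in M\setminus O$. Let $Y$ consist of all symbols outside $O'$. By the definition of $O$, we have $V\subseteq Y$. For $\delta\in T'$, let $\delta^\sigma$ give each symbol $s$ the $\delta$-value of $s\sigma$. By the substitution lemma, it suffices to apply Lemma 5.3 to $T_0:=\{\delta^\sigma|Y\mid\delta\in T'\}$.

For assumption 1, let $y\in\mathrm{dom}(C)\cap Y$. No symbol of $C(y)$ is in $O'$, because otherwise $y\in O'$. If $y\in\mathrm{dom}(\sigma)$, then $y\in O$ and $Q_C(y)\sigma\in H$. Otherwise $Q_C(y)\sigma=Q_{C'}(y)$. In both cases $Q_C(y)$ is $T_0$-valid.

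For assumption 2, let $s\in\mathrm{Bl}_K(a)$. Each symbol of $s\sigma$ is $s$ or a $P'$-predecessor of $s$, and so lies in $\mathrm{Bl}_{K'}(a)$. Hence a move of $a$ in $T'$ induces the required move in $T_0$. **Q.e.d. (Theorem 6.1)**

**Proof of Lemma 6.3**

First add to $N$ all pairs $(v,a)$ with $v$ a variable blind to $a$. This affects neither blindness nor consistency. Afterward we extend the context only by $\delta^+$-steps with fresh variables outside $Y$. So the final context is harmless over $Y$, and hence over the symbols of the problem.

*Claim 1: Every sequent $\Pi$ that is a first-order consequence of available lemmas is the root of a closed tree.*
Finitely many lemmas suffice. Apply each of them on every branch, with $\nu=\emptyset$. Each resulting leaf contains $\Pi$ and the negation of some formula of each lemma, so it is logically valid. It can be closed by the ordinary completeness of the $\alpha$-, $\beta$-, $\gamma$-, and $\delta^+$-rules for first-order logic with equality, cf. [Wirth, 2024, § 3.7]. Q.e.d. (Claim 1)

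*Claim 2: If the premise $A$ of (Gen) is an available lemma, then its conclusion is the root of a closed tree.*
A $\delta^+$-step yields $A\{a\mapsto y\}$. By our extension of $N$, the lemma $A$ can be applied with $\nu=\{a\mapsto y\}$. This leaves a tautology. Q.e.d. (Claim 2)

The lemma follows by induction on the generation of the closure, with a last use of Claim 1 for each sequent of $G_0$. **Q.e.d. (Lemma 6.3)**

**Proof of Lemma 6.4**

Call a structure *good* if it is finite or is a special model of cardinality $\beth_\omega$. For countable signatures we use the following standard facts, cf. [Chang & Keisler, 1990, § 5.1]:

- Every consistent theory has a good model.
- Reducts of good structures, and their expansions by one constant, are good.
- Elementarily equivalent good structures are isomorphic.

Write $\mathrm{Th}$ for $\mathrm{Th}(K,G,Y)$. As it is closed under consequence, $\mathrm{Th}\cup\{\neg\Gamma\}$ has a good model $(\mathcal S,\eta_0)$, where $\eta_0$ is a valuation of $Y$. Let $T_0$ be the set of all valuations $\eta$ of $Y$ in $\mathcal S$ for which $(\mathcal S,\eta)$ is a good model of $\mathrm{Th}$. Then $G$ and $Q_C$ are $T_0$-valid, and $\Gamma$ is not. So only assumption 2 of Lemma 5.3 remains to be checked.

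Let $\eta\in T_0$, an atom $a\in Y$, and an object $e$ be given. Set $Z:=\mathrm{Bl}(a)\cap Y$. The structure $\mathcal M:=(\mathcal S,\ \eta|Z,\ a\mapsto e)$ is good.

*Claim 1: $\mathrm{Th}$ is consistent with the complete theory of $\mathcal M$.*
Otherwise, by compactness, some $A\in\mathrm{Th}$ over $Z\cup\{a\}$ is false in $\mathcal M$. By (Gen), $\forall x.\,A\{a\mapsto x\}$ belongs to $\mathrm{Th}$. So it is true in $(\mathcal S,\eta|Z)$, and $A$ is true in $\mathcal M$, a contradiction. Q.e.d. (Claim 1)

Take a good model of the union of the two theories. Its reduct to $\Sigma\cup Z\cup\{a\}$ is isomorphic to $\mathcal M$. Transport the values of the remaining symbols along this isomorphism. We obtain an $\eta'\in T_0$ with $\eta'|Z=\eta|Z$ and $\eta'(a)=e$. **Q.e.d. (Lemma 6.4)**

**Proof of Theorem 6.5**

Let a derivation end in the context $K'$, and let $G_1$ be valid for a $K$-team $T$. By harmlessness, Lemma 5.3 applies to $K'$, $X$, and $T|X$. It gives a $K'$-team $T'$ with $T'|X=T|X$. By Theorem 6.1(2), $T'$ is a team for every intermediate context. By Theorem 6.1(1) and induction on the sequence of trees, all roots are $T'$-valid. Hence $G_0$ is $T$-valid.

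Conversely, assume team-reduction in all structures. Then $G_0\subseteq\mathrm{Th}(K,G_1,X)$ by Lemma 6.4, and Lemma 6.3 gives a derivation. **Q.e.d. (Theorem 6.5)**

**Proof of Proposition 6.6**

A team in $\mathcal S$ is a team in every expansion, so (a) implies (b) by Theorem 6.5.

Assume (b). List $X$ as $\bar s$, and interpret a new predicate $R$ by $\{\eta(\bar s)\mid\eta\in T_0\}$. Then $R(\bar s)$ is $T_0$-valid. For an atom $a\in X$, quantify in $R(\bar s)$ first the variables not blind to $a$ existentially, and then $a$ universally. The resulting formula lies in $\mathrm{Th}(K,\{R(\bar s)\},X)$, as do the formulas of $Q_C$. By Lemma 6.3 and (b), all these formulas are $T_0$-valid. They state the two assumptions of Lemma 5.3. **Q.e.d. (Proposition 6.6)**

**Proof of Lemma 6.7**

Let $\pi$ be a solution of $K$ that makes $G_1$ valid, and fix a valuation $\tau^*$ of $\mathbb A$. For any valuation $\tau$ of $\mathbb A$ and any index $j$ with values below $n$, set $\tau_j(a):=\tau(a_j)$ for $a\in X$, and $\tau_j(a):=\tau^*(a)$ otherwise. Define
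$$\pi'[\tau](v_j):=\pi[\tau_j](v),$$
and give the variables outside $X^n$ constant values.

The right-hand side depends only on the values $\tau(a_j)$ with $a\in X$ and $v\notin\mathrm{Bl}_K(a)$. These atoms $a_j$ are determined by $v_j$, and $v_j$ is not blind to them by $(*)$. So $\pi'$ is well-defined and respects blindness.

For $A$ over $X$, the formula $A\theta_j$ is true in $\pi'[\tau]$ if and only if $A$ is true in $\pi[\tau_j]$. Hence $\pi'$ is a solution of $K^n$ that makes $G_1^n$ valid, and so also $G_0$. Taking $j=0$ and $\tau=\tau^*$, we see that $G_0$ is true in $\pi[\tau^*]$. **Q.e.d. (Lemma 6.7)**

**Proof of Lemma 6.8**

Choose a $\delta^*\in T$ in which some sequent of $G_0$ is false. We agree that moving an atom to its present value leaves the state unchanged.

*Blocks and levels.* Set $\mathrm{bl}(a):=\mathrm{Bl}_K(a)\cap\mathbb V$, a finite set. List the atoms of $X$ by non-decreasing size of $\mathrm{bl}(a)$. Cut the list into blocks $B_1,\dots,B_r$: each atom outside $F$ is a block, and so is each maximal run of atoms from $F$.

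If $a$ lies in an earlier block than $b$, then $\mathrm{bl}(a)\subseteq\mathrm{bl}(b)$. Indeed, if one of them is outside $F$, they do not cross, so the two sets are comparable and their sizes decide. Otherwise an atom outside $F$ lies between them, and we use transitivity.

The *level* of an atom is the number of its block. The level of a variable of $X$ is the largest $k$ such that it is not blind to some atom of $B_k$, or $0$ if there is no such $k$. Then:

- **(i)** A variable of level $k$ is blind to no atom of $B_1,\dots,B_{k-1}$.
- **(ii)** If $s$ has level at most $k$, then $F(s)\subseteq B_1\cup\dots\cup B_k$. By $(*)$, every copy of $s$ is blind to every copy of an atom of a later block.

*Opening nodes.* A *node* of depth $k$ is a valuation $p$ of $B_1\cup\dots\cup B_k$ in $\mathcal S$. Its children are its extensions of depth $k+1$. Nodes of depth $r$ are *full*.

We open nodes one at a time, parents first. An opened node $p$ of depth $k$ has a fixed partial index $j_p$ on $F\cap(B_1\cup\dots\cup B_k)$, and a state $\delta_p\in T$ that may be updated later. At the moment of opening we record
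$$\alpha_p(s):=\delta_p(s_{j_p})\qquad\text{for all }s\in X\text{ of level at most }k.$$
The copy $s_{j_p}$ is defined by (ii). The root starts with the state $\delta^*$. A child $q$ of $p$ is opened as follows.

*Case 1: $B_{k+1}=\{b\}$ with $b\notin F$.* Set $j_q:=j_p$, and obtain $\delta_q$ from $\delta_p$ by moving $b$ to $q(b)$. The state $\delta_p$ is not updated.

*Case 2: $B_{k+1}\subseteq F$.* For each $b\in B_{k+1}$, the node $p$ keeps a list of distinct objects. It is initially empty, and its positions are counted from $0$. For each $b$ in turn, if $q(b)$ is not yet listed, append it, say at position $i$, and update $\delta_p$ by moving the $i$-th copy of $b$ to $q(b)$. Extend $j_p$ to $j_q$ by letting $j_q(b)$ be the position of $q(b)$. Finally, let $\delta_q$ be the current $\delta_p$.

*Claim 1: $\alpha_q$ extends both $\alpha_p$ and $q$.*
All moves applied to $\delta_p$ since $p$ was opened concern copies of atoms of $B_{k+1}$. By (ii), they preserve the values recorded in $\alpha_p$. For $b\in B_{k+1}$, the copy $b_{j_q}$ was moved to $q(b)$ and was not moved again before $q$ was opened. For earlier atoms, use induction. Q.e.d. (Claim 1)

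*Claim 2: For an opened full node $\tau$, the valuation $\alpha_\tau$ satisfies $G_1$ and $Q_C$.*
Their $\theta_{j_\tau}$-instances are $T$-valid. Q.e.d. (Claim 2)

*Claim 3: If opened full nodes $\tau,\tau'$ agree on the atoms to which a variable $v\in X$ is not blind, then $\alpha_\tau(v)=\alpha_{\tau'}(v)$.*
For level $0$, this follows from Claim 1. Let $v$ have level $k+1$. By (i), $\tau$ and $\tau'$ have the same ancestor $p$ of depth $k$. Let $q,q'$ be their restrictions of depth $k+1$. By Claim 1, it suffices to show $\alpha_q(v)=\alpha_{q'}(v)$.

In Case 1 we have $q=q'$. In Case 2, the indices $j_q$ and $j_{q'}$ agree on $F(v)$, so they give the same copy $w$ of $v$. Suppose $q$ was opened first. Every later update of $\delta_p$ moves the $i$-th copy of some $b\in B_{k+1}$ with $i>j_q(b)$. By $(*)$, $w$ is blind to this copy. So $w$ still has the same value when $q'$ is opened. Q.e.d. (Claim 3)

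*The substructure.* Let $\tau^*$ be the restriction of $\delta^*$ to the atoms of $X$. We open the branch of $\tau^*$ first. All its indices are $0$ and all its moves are trivial. Hence $\alpha_{\tau^*}=\delta^*|X$.

Whenever a full node $\tau$ is opened, fix an enumeration of Skolem functions for all existential formulas, with parameters as arguments, in the structure $(\mathcal S,\alpha_\tau)$. Let $U_0$ be a finite non-empty set containing the values of $\tau^*$. At stage $i$, open the finitely many remaining nodes with values in $U_i$. Form the finite set $U_{i+1}\supseteq U_i$ by adding the values on $U_i$ of the first $i$ Skolem functions of each opened full node. Set $U:=\bigcup_iU_i$.

Every full node $\tau$ with values in $U$ is eventually opened, and $U$ is closed under all its Skolem functions. By the Tarski–Vaught test, $U$ carries an elementary substructure of $(\mathcal S,\alpha_\tau)$. Its $\Sigma$-reduct $\mathcal S'$ does not depend on $\tau$.

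For a valuation $\tau$ of $\mathbb A$ in $\mathcal S'$ and a variable $v\in X$, let $\pi[\tau](v)$ be $\alpha_{\tau|X}(v)$, restricted to $U$. Give the other variables constant values. By Claims 1–3, $\pi$ is a solution of $K$ that makes $G_1$ valid. A sequent of $G_0$ is false in $\pi[\tau]$ whenever $\tau$ extends $\tau^*$.

If $F=\emptyset$, then Case 2 never occurs and no state is updated. We can then open all nodes of each depth simultaneously, and take $\mathcal S'=\mathcal S$. **Q.e.d. (Lemma 6.8)**

**Proof of Theorem 6.10**

The reduction holds by the argument of § 4. For the rest, Theorem 6.5 allows us to argue with teams. For a state $\delta$, let $R_\delta$ consist of all pairs $(\delta(a_j),\delta(u_j))$ and $(\delta(b_j),\delta(v_j))$.

*The case $k\ge2n+1$.* Take a structure with exactly $k$ objects, so that $L_k$ is false. Let $T$ be the set of all states $\delta$ for which $R_\delta$ is an injective partial function without $\mathsf c$ in its range. Then $G_\infty^n$ is $T$-valid. The set $T$ is non-empty, because all pairs can be made equal.

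To move a copy $a'$ of $a$ to $e$, disregard the pairs contributed by those $(a_j,u_j)$ with $a_j=a'$. The other pairs form an injective partial function with at most $2n-1$ arguments. There are at least $2n$ objects besides $\mathsf c$. So, if this function is not yet defined at $e$, we can extend it injectively to $e$ while avoiding $\mathsf c$. Give its value at $e$ to all $u_j$ with $a_j=a'$. By $(*)$, these are exactly the copies of $u$ not blind to $a'$.

Copies of $b$ are treated symmetrically, and other atoms need no further change. Thus $T$ is a $K^n$-team, and $L_k$ is not derivable.

*The case $k\le2n$.* Let $G_\infty^n$ be valid for a $K^n$-team $T$. Consider the indices with $j(a)=i$, $j(b)=l$, and value $0$ elsewhere. As $b\notin F(u)$ and $a\notin F(v)$, they give copies $a^i,u^i,b^l,v^l$ such that
$$a^i=b^l\Leftrightarrow u^i=v^l,\qquad u^i\ne\mathsf c,\qquad v^l\ne\mathsf c$$
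are $T$-valid for all $i,l<n$.

Moreover, $u^i=u^{i'}\Rightarrow a^i=a^{i'}$ is $T$-valid. To see this, assume $u^i=u^{i'}$ and move $b^0$ to the value of $a^i$. This changes no copy of $a$ or $u$. In the new state $v^0=u^i=u^{i'}$, and so $a^{i'}=b^0=a^i$. Symmetrically, $v^l=v^{l'}\Rightarrow b^l=b^{l'}$ is $T$-valid.

Thus, among the $2n$ pairs $(a^i,u^i)$ and $(b^l,v^l)$, different first components have different second components in every state of $T$. Suppose the structure has at most $2n$ objects. After $2n$ moves, every object occurs as a first component. This gives an injection of the finite universe into itself that misses $\mathsf c$, which is impossible. Hence $L_k$ is true, and so it is derivable by Theorem 6.5. **Q.e.d. (Theorem 6.10)**
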